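\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath,amssymb,cite,enumitem}

\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(\textbf{#1}.)}}
\newcommand{\remend}{\unskip\hfill$\bullet$}
\renewenvironment{proof}{\textit{Proof:} }{\unskip\hfill$\blacksquare$\par}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{\textbf{Remark}}

\title{\LARGE \bf Worst-Case Convergence Time of Best Response Dynamics for Katz Centrality Maximization: The Cost of Splitting Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound the duration of sequential Best Response Dynamics (BRD) in the Katz centrality game of Balaji, Wankhede and Tallapragada, who proved asymptotic convergence. We take the worst case over initial networks and over the choice among best responses, so an indifferent agent may split its budget, as their model permits. Let there be $n$ agents with budgets at most $1-1/H$. We show that no function of the underlying topology bounds the convergence time. On one fixed undirected topology, and for every $H\ge 10^4$, round-robin BRD can take $\Omega(H)$ rounds for all budget vectors in a full-dimensional box. On directed topologies it can take $\Omega(nH)$ rounds, for all $n\ge25$ and $H\ge100$. Conversely, every run reaches an exact Nash equilibrium within $6nH(2+\ln n)$ rounds. The worst case is thus determined up to a factor $O(\log n)$. Finally, for arbitrary update orders and $H\ge n\ge14$, the worst-case number of strictly improving updates is $H^{\Theta(n)}$.
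\end{abstract}
\begin{keywords}
Network formation games, Katz centrality, Best response dynamics, Lower bounds, Policy iteration.
\end{keywords}

\section{INTRODUCTION}

An equilibrium predicts the shape of a network only if the agents reach it in reasonable time. The game introduced in~\cite{BWT} looks very favorable in this respect. Each agent distributes a budget over its permitted links to maximize its Katz centrality~\cite{Katz}. A best response harms nobody, all equilibria give the same centralities, and a single link always suffices for a best response. It is shown in~\cite{BWT} that BRD converges asymptotically, and it is remarked there that a single-link variant terminates because there are finitely many single-link networks.

One might expect the original dynamics to obey a similar bound, since an agent splits its budget only when it is indifferent. In this work, we show that this is false. A split can store a real number, and a fixed set of agents can pass that number around, raising it slightly each time. We determine, up to a logarithmic factor in the number of agents, for how many rounds this can continue.

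\subsubsection*{Literature review}
Best response paths in formation games with finite strategy sets are studied in~\cite{BBC,KL} for distance objectives and in~\cite{CCCF} for PageRank. The strategy sets in~\cite{BWT} are simplices, and no convergence time is given there.

The game of~\cite{BWT} can be read as a Markov decision process (MDP) with discount factor $1-1/H$. Agents are states, permitted links are actions, splits are randomized actions, and BRD is a form of policy iteration. Building on~\cite{Ye,HMZ}, the work~\cite{Scherrer} bounds Howard's policy iteration by $O(|\mathcal E|H\log H)$ iterations, where $\mathcal E$ is the set of actions. The closest method to BRD is geometric policy iteration~\cite{WD}, which optimizes one state at a time and has a bound of the same form.

Exponential lower bounds are given in~\cite{MC} for single-switch rules, in~\cite{Friedmann} for parity games, in~\cite{Fearnley} for Howard's rule, and recently in~\cite{ZY} for Howard's rule on deterministic MDPs. These results count deterministic policies, so at a fixed size they cannot keep growing with $H$. Value iteration can be slow on three states~\cite{FH}, but it does not evaluate policies exactly, as BRD does.

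We borrow several ideas from this literature. Our upper bounds start from the elimination argument of~\cite{Ye,HMZ,Scherrer} and treat paths and cycles separately, as in~\cite{PY}. Keeping a good cycle open by offering ever better exits goes back to~\cite{Friedmann,Fearnley}. Two cycles that take turns holding a counter appear in~\cite{ZY}. Nested sweeps in alternating directions are due to~\cite{KM}.

\subsubsection*{Contributions}
In all our lower bounds, we choose the initial network and the allocations of indifferent agents.
\begin{enumerate}
\item Unlike those of~\cite{MC,Friedmann,Fearnley,ZY}, our lower bounds are unbounded on a fixed graph. Round-robin BRD can take $\Omega(nH)$ rounds for all $n\ge25$ and $H\ge100$ (Theorem~\ref{thm:dir}). Already for $25$ agents, this is exponential in the bit length of the budgets.

\item The effect needs neither one-way links nor coincidences among the budgets. For $H\ge10^4$, we obtain $\Omega(H)$ rounds on a fixed undirected topology, throughout a box of budget vectors with sides of order $1/H$ (Theorem~\ref{thm:undir}).

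\item Every run reaches equilibrium in $O(nH\log 2n)$ rounds (Theorem~\ref{thm:upper}). Compared with the bounds of~\cite{Scherrer,WD}, this removes the factor $\log H$ for this game and replaces $|\mathcal E|$ by $n\log 2n$. The worst case is therefore $\Theta(H)$ for each fixed $n\ge25$.

\item For arbitrary update orders and $H\ge n\ge 14$, the worst-case number of strict improvements is $H^{\Theta(n)}$. The lower bound uses identical budgets (Theorems~\ref{thm:movesup} and~\ref{thm:moves}). \remend
\end{enumerate}

\subsubsection*{Notation}
Vectors are bold and are compared entrywise. We write $i\to j$, and say that $i$ \emph{points to} $j$, if $i$ gives its entire budget to $j$. Juxtaposition of maps denotes composition. \remend

\section{Modeling and Problem Setup}

We recall the model of~\cite{BWT}. The underlying topology assigns to each agent $i\in\{1,\dots,n\}$ a nonempty set $\Ni$ of neighbors. It is undirected if the neighbor relation is symmetric. For a real number $H>1$, the budgets satisfy
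\[
0<B_i\le B:=1-1/H .
\]
Agent $i$ chooses weights $w_{ij}\ge0$, $j\in\Ni$, with sum at most $B_i$. Its utility $c_i(\bw)$ is the total weight of the walks of positive length that start at $i$, the weight of a walk being the product of its edge weights. We call $x_i:=1+c_i$ the \emph{value} of $i$. We use the following facts from~\cite[Lemmas 2.1, 3.3, 3.4 and Theorem 3.5]{BWT}.

\begin{enumerate}[label=\textbf{(F\arabic*)},wide=\parindent]
\item\label{F1} $x_i=1+\sum_j w_{ij}x_j$. In particular, $1\le x_i\le H$.
\item\label{F2} Some best response is a single link, and no best response lowers any value. Replacing $\bw_i$ by $\bw_i'$ strictly raises $x_i$ if and only if $\sum_j(w'_{ij}-w_{ij})x_j(\bw)>0$.
\item\label{F3} An allocation of $i$ is a best response if and only if it spends all of $B_i$ on neighbors whose value, \emph{in the resulting network}, is largest in $\Ni$.
\item\label{F4} The system $x_i^*=1+B_i\max_{j\in\Ni}x_j^*$ has a unique solution $\bx^*$, and $\bw$ is a Nash equilibrium if and only if $\bx(\bw)=\bx^*$.
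\end{enumerate}

Iterating the monotone contraction in~\ref{F4} from $\bx(\bw)$ shows that $\bx(\bw)\le\bx^*$. Hence, best responses never lead out of the set of equilibria. Also,~\ref{F2} gives the following rule.

\begin{enumerate}[resume,label=\textbf{(F\arabic*)},wide=\parindent]
\item\label{F5} If $\Ni=\{j,k\}$, $i\to j$ and $x_k>x_j$, then $i\to k$ is a strictly improving best response.
\end{enumerate}

\subsubsection*{Runs and rounds}
A \emph{run} of BRD starts at any feasible network. At each step one agent adopts any best response, and each agent is selected infinitely often. We cut a run into consecutive \emph{rounds}, each ending as soon as every agent has updated in it. A run is \emph{round-robin} if it repeats one fixed permutation of the agents. Let $R$ be the least $t\ge0$ such that the network after $t$ rounds is a Nash equilibrium. Let $M$ be the number of updates that strictly raise the mover's value.

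\subsubsection*{Objectives}
An update that leaves the mover's value unchanged leaves all values unchanged, by~\ref{F1}. By~\ref{F3} and~\ref{F4}, a round consisting of such updates starts at an equilibrium, so $R\le M$. If all updates are single links, then agent $i$ uses at most $|\Ni|+1$ allocations, and hence
\begin{equation}\label{eq:single}
R\le M<\textstyle\prod_i(|\Ni|+1)
\end{equation}
for all budgets. We ask what replaces~\eqref{eq:single} for general runs.

\section{Analysis of the Sequential BRD}

In this section, we prove the upper bounds. Fix a run and let $v_i:=c_i/B_i$, so that $x_i=1+B_iv_i$. At equilibrium, $v_i$ equals $v_i^*:=\max_{j\in\Ni}x_j^*$. Define the \emph{gaps} and \emph{slacks}
\[
g_i:=v_i^*-v_i\ge0,\qquad D_{ij}:=v_i^*-x_j^*\ge0\quad(j\in\Ni).
\]
A superscript $t$ refers to the end of round $t$. Put $G_t:=\max_i g_i^t$ and $\rho_t:=\max_i(v_i^t-v_i^{t-1})$, and note that
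\[
\rho_t\le G_{t-1}\le G_t+\rho_t .
\]
With $\varepsilon^t_{ij}:=v_i^t-x_j^t$, we have
\begin{align}
v_i^t&=1+B_jv_j^t+\varepsilon^t_{ij},\label{eq:v}\\
g_i^t&=D_{ij}+B_jg_j^t-\varepsilon^t_{ij}.\label{eq:g}
\end{align}

\begin{lemma}\thmtitle{Effect of one round}\label{lem:round}
Let $t\ge1$. Then $G_t\le BG_{t-1}$, and $\varepsilon^t_{ij}\ge-\rho_t$ whenever $j\in\Ni$. Moreover, each $i$ has a neighbor $j=\sigma(i)$ with $0\le\varepsilon^t_{ij}\le\rho_t$ and $D_{ij}\le G_{t-1}$.
\end{lemma}
\begin{proof}
Let primes refer to the moment just after the last update of $i$ in round $t$. By~\ref{F2} and~\ref{F3},
\[
v_i^t\ge v_i'\ge x_j^{t-1}\ge x_j^t-\rho_t\qquad(j\in\Ni).
\]
This gives $\varepsilon_{ij}^t\ge-\rho_t$. Taking $j$ with $D_{ij}=0$, it also gives $g_i^t\le x_j^*-x_j^{t-1}\le BG_{t-1}$.

Next, $v_i^t$ is an average of the $x_j^t$ over the support of the allocation of $i$. So some $j$ in the support has $x_j^t\le v_i^t$. For this $j$, we have $x_j^*\ge x_j^t\ge x_j'=v_i'\ge v_i^{t-1}$, which yields the remaining claims.
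\end{proof}

The usual elimination argument shows only that some slack lies between $G_t/H$ and $G_{t-1}$. Crossing this range costs $H\log H$ rounds. The next lemma shows that rounds spent in the middle of the range make additive progress. Let $\mathcal D$ be the set of positive differences among $0,x_1^*,\dots,x_n^*$. It contains every positive slack and every $v_i^*$.

\begin{lemma}\thmtitle{Two types of rounds}\label{lem:types}
If $t\ge1$ and $G_t>0$, then some $\Delta\in\mathcal D$ satisfies at least one of
\begin{align}
G_t/(2n)&\le\Delta\le 8nG_{t-1},\label{eq:typeA}\\
G_t/(2H)&\le\Delta\le 5n\rho_t.\label{eq:typeB}
\end{align}
\end{lemma}
\begin{proof}
We drop the superscript $t$ and write $\rho=\rho_t$. Choose $i_0$ with $g_{i_0}=G_t$, and let $V:=v_{i_0}^*\ge G_t$. If $D_{ij}=0$, then $v_i^*=1+B_jv_j^*$, so~\eqref{eq:g} and Lemma~\ref{lem:round} give
\[
g_i-\rho v_i^*\le B_j(g_j-\rho v_j^*).
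\]
Every $i$ has such a neighbor $j$, so $\max_i(g_i-\rho v_i^*)$ cannot be positive. Thus,
\begin{equation}\label{eq:ratio}
G_t/V\le\min\{1,\rho\}.
\end{equation}

Iterating $\sigma$ from $i_0$ traces a path with fewer than $n$ edges, followed by a cycle $C$. Let $D'$ and $D''$ be the largest slacks on the path and on the cycle, with $D'=0$ for an empty path. On these edges $g_i\le D_{ij}+Bg_j$, so $G_t\le nD'+HD''$.

If $D'\ge G_t/(2n)$, then~\eqref{eq:typeA} holds with $\Delta=D'$. If $V\le8nG_{t-1}$, it holds with $\Delta=V$. Assume that neither is the case. Then $D''\ge G_t/(2H)$, and it suffices to show $D''\le5n\rho$.

If $V\le4n$, then $D''\le G_{t-1}\le G_t+\rho\le5n\rho$ by~\eqref{eq:ratio}. So let $V>4n$. By~\eqref{eq:v}, $v$ drops by at most $1+\rho$ along each traced edge. Hence, every $j\in C$ has
\[
v_j\ge V-G_t-n(1+\rho)\ge V-n-2nG_{t-1}\ge V/2 .
\]
Summing~\eqref{eq:v} around $C$ gives $\sum_{j\in C}(1-B_j)v_j\le n(1+\rho)$, and so $\sum_{j\in C}(1-B_j)\le 2n(1+\rho)/V$. Summing~\eqref{eq:g} around $C$ and using~\eqref{eq:ratio}, we conclude that
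\begin{align*}
D''&\le\textstyle\sum_{j\in C}(1-B_j)g_j+n\rho\\
&\le 2n(1+\rho)G_t/V+n\rho\le5n\rho .
\end{align*}
Hence,~\eqref{eq:typeB} holds with $\Delta=D''$.
\end{proof}

\begin{theorem}\thmtitle{Upper bound on the number of rounds}\label{thm:upper}
On any underlying topology with budgets at most $1-1/H$, every run satisfies $R\le6nH(2+\ln n)$.
\end{theorem}
\begin{proof}
Sort $0,x_1^*,\dots,x_n^*$. Each $\Delta\in\mathcal D$ is a sum of some of the $n$ consecutive differences, so one of these, say $\mu$, satisfies $\mu\le\Delta\le n\mu$. Using Lemma~\ref{lem:types}, charge each round with $G_t>0$ to such a $\mu$ and to one of the two types. Fix $\mu$, and recall that $B\le\exp(-1/H)$.

If $t<t'$ are charged to $\mu$ with type~\eqref{eq:typeA}, then
\[
\mu/(8n)\le G_{t'-1}\le B^{t'-1-t}\,2n^2\mu .
\]
So there are at most $2+H\ln(16n^3)$ such rounds.

If $t$ is the first round charged to $\mu$ with type~\eqref{eq:typeB}, then $G_t\le2nH\mu$. After $\lceil H\ln(10n^3)\rceil$ further rounds, $\sum_ig_i\le H\mu/(5n)$. Each later round with this charge lowers the sum by at least $\mu/(5n)$. So there are at most $2+H\ln(10n^3)+H$ rounds with this charge.

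Altogether, $R\le1+n(4+H+H\ln(160n^6))$, which is at most $6nH(2+\ln n)$.
\end{proof}

A round may contain many updates, so we bound $M$ separately.

\begin{theorem}\thmtitle{Upper bound on the number of strict improvements}\label{thm:movesup}
Under the same assumptions, every run satisfies $M\le(n^2(4+H\ln H))^n$.
\end{theorem}
\begin{proof}
Let $M_k$ be the supremum of the number of strict improvements in a finite stretch of a run in which at most $k$ agents update. Take such a stretch, and let $S$ be its set of updating agents. Let $\bx^S$ solve the equations in~\ref{F4} for $i\in S$ and those in~\ref{F1} for $i\notin S$. This system is again a monotone contraction, so $\bx\le\bx^S$ throughout the stretch.

Cut the stretch into rounds relative to $S$, and let $Y_t:=\max_i(x_i^S-x_i^t)$. Let $\Gamma_t$ be the largest value of $x_i^S-1-B_ix_j^S$ over the pairs with $i\in S$ and $w_{ij}^t>0$. As in Lemma~\ref{lem:round}, $Y_t\le BY_{t-1}$ and $\Gamma_t\le Y_{t-1}$; here we use $x_i^S-x_i^t\le BY_t$ for $i\notin S$. Also,~\ref{F1} gives $Y_t\le\Gamma_t+BY_t$, that is, $Y_t\le H\Gamma_t$.

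Therefore, $\Gamma_t=\Gamma_{t'}>0$ implies $|t-t'|\le1+H\ln H$. As $\Gamma_t$ takes at most $n^2$ values, at most $\nu:=n^2(2+H\ln H)+1$ rounds, complete or not, contain a strict improvement. Without its last update, each of them involves at most $k-1$ agents. Thus $M_k\le\nu(M_{k-1}+1)$ and $M_0=0$, which gives $M_n\le(\nu+1)^n$.
\end{proof}

\begin{remark}\thmtitle{Topologies with self-loops}\label{rem:loops}
If $i\in\Ni$ for all $i$, then $R\le n$. Indeed, fix one edge of zero slack out of each agent. On any cycle of these edges, an agent $j$ of largest budget has $x_j^*\le1/(1-B_j)$. Its self-loop guarantees this value at its first update. Equilibrium values then spread backward along the fixed edges, by at least one edge per round. \remend
\end{remark}

\section{About the Slow Runs of BRD}

Our examples are made of small \emph{modules}. In a module, an agent $u$ lies on a good cycle and on a bad cycle. While the module is \emph{open}, both cycles are cut and $u$ is indifferent between them. It picks a split, and the other agents then \emph{close} both cycles. The split is chosen so that the module is slightly more valuable than all older ones. Before $u$ can drop the bad cycle, a still better module appears and this one opens again.

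We first arrange this process in round-robin order. Take $P=2Q+1$ modules, indexed by the integers modulo $P$. Each has a \emph{hub} $z$. For $1\le j\le Q$, \emph{port} $j$ of module $p$ is the hub of module $p+j$. In an open module, the hub points to port $Q$. In a closed module, no walk from the hub leaves the module, and the value of the hub is called the \emph{level}.

\emph{Phase} $t\ge Q$ starts with modules $t-Q,\dots,t-1$ closed at levels $L_{t-Q},\dots,L_{t-1}$, and with modules $t,\dots,t+Q$ open. The start of phase $Q$ is the initial network. A phase has two \emph{slots}. In each slot, the agents of one module update once, in a fixed order.
\begin{itemize}
\item In the first slot, module $t$ closes at level $L_t$. Meanwhile, its port $j$ points to a closed hub of level $L_{t+j-Q-1}$.
\item In the second slot, module $t-Q$ opens. Meanwhile, its port $j$ is a closed hub of level $L_{t-Q+j}$.
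\end{itemize}
The values of the ports stay constant during a slot, and the phase ends in the starting position of phase $t+1$.

\begin{lemma}\thmtitle{From phases to rounds}\label{lem:relay}
Let $\tau$ be real. Suppose that all phases $Q\le t\le\tau$ consist of best responses and that none ends at an equilibrium. Then some round-robin run has $R>2\tau/P-1$.
\end{lemma}
\begin{proof}
From one slot to the next, the module index grows by $Q+1$ modulo $P$. Since $Q+1$ is coprime to $P$, the order is round-robin with $P$ slots per round. Continue it afterwards with arbitrary best responses. If $\tau<Q$, the bound is trivial. Otherwise, $RP>2(\lfloor\tau\rfloor-Q+1)>2\tau-P$.
\end{proof}

\begin{theorem}\thmtitle{Lower bound on the number of rounds}\label{thm:dir}
Let $n\ge25$, $H\ge24$ and $K:=\lfloor(n-15)/10\rfloor$. There is a directed topology on $n$ agents, with budgets at most $1-1/H$, that has a round-robin run with $R>KH/50-1$.
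\end{theorem}
\begin{proof}
\emph{Topology:} Let $Q=2$. A module consists of $e,u,z,a_1,\dots,a_K,d_1,\dots,d_K$, which update in this order. The neighbor sets are
\begin{align*}
\mathcal N_e&=\{u,\text{port }1\},&\mathcal N_u&=\{z,a_1,\dots,a_K\},\\
\mathcal N_z&=\{e,\text{port }2\},&\mathcal N_{a_k}&=\{d_k,\text{port }2\},
\end{align*}
and $\mathcal N_{d_k}=\{e\}$. Agent $d_k$ has budget $B-2^{-k}/H$ and always points to $e$. All other budgets equal $B$. This uses $10K+15$ agents. Any remaining agents have only self-loops and update at the end of each round.

We work with the \emph{deficits} $y_i:=H-x_i$. An agent that spends $B$ has $y_i=\sum_jw_{ij}y_j$, while
\begin{equation}\label{eq:dk}
y_{d_k}=By_e+2^{-k}(1-y_e/H).
\end{equation}

\emph{Levels:} Let $L_t:=H-\ell_t$, where $\ell_t:=B^{13t}H/12$ and $0\le t\le KH/20$. Then $13t\ln(1/B)\le13t/(H-1)<K\ln2$. So there is $k=k(t)\in\{1,\dots,K\}$ with $2^{-k}<B^{13t}\le2^{1-k}$. Using $B^{12}(1+12/H)\le1$, we obtain
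\begin{equation}\label{eq:window}
\ell_t\le2^{-k}H/6,\qquad \ell_t+2^{-k}<B\ell_{t-1},
\end{equation}
where the second inequality is for $t\ge1$.

In an open module, $e,z,a_1,\dots,a_K$ point to their ports and $u$ spends its whole budget in any way. When module $t$ is closed, $z\to e\to u$ and $a_k\to d_k$ for $k=k(t)$. Agent $u$ gives a fraction $q$ of its budget to $a_k$ and the rest to $z$. The other agents $a_j$ receive nothing, so their allocations affect nobody else.

If $q=0$, then $y_z=0$. If $q=1$, then $y_e=B^3y_{d_k}$, and~\eqref{eq:dk} gives
\[
y_z=\frac{B^4\,2^{-k}}{1-B^4+2^{-k}B^3/H}\ge\frac{2^{-k}H}{6},
\]
because $B^4\ge1-4/H\ge5/6$. By continuity and~\eqref{eq:window}, some $q=q_t$ gives $y_z=\ell_t$.

\emph{Closing module $t$:} Ports $1$ and $2$ have deficits $B\ell_{t-2}$ and $B\ell_{t-1}$. Since $y_u=B^3\ell_{t-1}<B\ell_{t-2}$, the move $e\to u$ is a best response by~\ref{F5}. All neighbors of $u$ have deficit $B^2\ell_{t-1}$, whatever $u$ does, so $u$ may choose the split $q_t$. Now $y_e=B^4\ell_{t-1}<B\ell_{t-1}$, so $z\to e$ is a best response by~\ref{F5}.

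After the move $a_k\to d_k$, the module is closed and $By_e=\ell_t$. By~\eqref{eq:dk} and~\eqref{eq:window}, $y_{d_k}\le\ell_t+2^{-k}<B\ell_{t-1}$. So this move is a best response by~\ref{F3}. The other agents $a_j$ play arbitrary best responses.

\emph{Opening module $t-2$:} Ports $1$ and $2$ have deficits $\ell_{t-1}$ and $\ell_t$. Since $y_u=\ell_{t-2}/B^2>\ell_{t-1}$, agent $e$ moves to port $1$ by~\ref{F5}. Agent $u$, which now receives nothing, plays any best response. From here on, $y_e=B\ell_{t-1}>\ell_t$ and $y_{d_j}\ge B^2\ell_{t-1}>\ell_t$ for all $j$. Hence, port $2$ is the best response of $z$ and of every $a_j$, and the module is open.

Every hub has $x_z^*=H>L_t$, as the choice $q=0$ shows. So no phase ends at an equilibrium, and Lemma~\ref{lem:relay} applies with $\tau=KH/20$ and $P=5$.
\end{proof}

The ties above come from equal budgets, so one may hope that a perturbation of the budgets removes them. One may also hope that undirected topologies are fast. They are one of the three classes examined in~\cite{BWT}, and Remark~\ref{rem:loops} covers the other two. The next result rules out both possibilities. In it, each split is chosen so as to create a tie in a later phase.

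\begin{theorem}\thmtitle{A fixed undirected topology and a box of budgets}\label{thm:undir}
There is an undirected topology on $88$ agents with the following property. For each $H\ge10^4$, there is a box in $(0,1-1/H]^{88}$, with all sides at least $0.01/H$, such that every budget vector in the box admits a round-robin run with $R>H/8250-1$.
\end{theorem}
\begin{proof}
\emph{Topology:} Let $Q=5$. Each of the $11$ modules consists of $e,u,r,b,a,m,s,z$, which update in this order. The edges inside a module are
\[
zs,\ se,\ eu,\ ua,\ az,\ ub,\ bm,\ mz,\ br .
\]
In addition, $e,u,a,r,m,z$ are joined to ports $1,2,3,4,4,5$, respectively. All edges can be used in both directions.

Write $B_i=1-\omega_i/H$. The box is given by $\omega_i\in[1,1.01]$ for the \emph{rich} agents $s,u,a,b$, by $\omega_i\in[1.99,2]$ for $e,m,z$, and by $\omega_r\in[35,36]$. Different modules may have different budgets.

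Let $T_i(x):=1+B_ix$, so that $T_i(x)-x=1-\omega_ix/H$. We use three estimates:
\begin{enumerate}[label=\textbf{(U\arabic*)},wide=\parindent]
\item\label{U1} $|T_i(x)-x|\le1$ for $i\ne r$ and $x\in[0,H]$.
\item\label{U2} $22\le x-T_r(x)\le25$ for $x\in[0.679H,0.704H]$.
\item\label{U3} $T_kT_i(x)<x$ for $x\in[0.675H,H]$, unless $i$ and $k$ are both rich.
\end{enumerate}
The first two are immediate. For the third, lowering $\omega_r$ to $2$ only raises the left side. After this change, $T_kT_i(x)-x\le2-2.99(x-1)/H<0$.

\emph{Open and closed modules:} In an open module, $s\to e$, $b\to r$, and the other six agents point to their ports. In a closed module, $z\to s\to e\to u$, $a\to z$, $b\to m\to z$, and $r$ points to its port. Agent $u$ gives a fraction $q$ of its budget to $b$ and the rest to $a$. The level is the fixed point of $(1-q)F_a+qF_b$, where
\[
F_a:=T_zT_sT_eT_uT_a,\qquad F_b:=T_zT_sT_eT_uT_bT_m .
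\]
The $\omega_i$ in $F_a$ have sum in $[6.98,7.03]$, and those in $F_b$ have sum in $[8.97,9.03]$. Let $L\in[0.68H,0.7H]$. By~\ref{U1}, all intermediate arguments in $F_a(L)$ and $F_b(L)$ lie in $[0.679H,0.701H]$. Adding up the increments gives
\begin{equation}\label{eq:drift}
\begin{aligned}
0.07&\le F_a(L)-L\le0.27,\\
0.09&\le L-F_b(L)\le0.34 .
\end{aligned}
\end{equation}
Hence, the level $L$ is attained by some $q\in[1/6,5/6]$.

\emph{Levels:} Let $L_0:=0.68H$. Define $L_{t+1}$ as the solution $L$ of
\begin{equation}\label{eq:tie}
T_bT_rT_{z''}(L)=T_aT_{z'}(L_t),
\end{equation}
where $a,b,r$ belong to module $t+3$, and $z',z''$ are its ports $3$ and $4$. Suppose that $L_t\in[0.68H,0.7H]$. The right side of~\eqref{eq:tie} is within $2$ of $L_t$. The left side is increasing, and it lies in $[L-27,L-20]$ for $L\in[L_t,L_t+30]$. Therefore,
\[
18\le L_{t+1}-L_t\le30 .
\]
By induction, $L_t\in[0.68H,0.7H]$ for all $t\le H/1500$.

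Consider a slot of a phase $t\le H/1500$, and let $\pi_j$ be the value of port $j$. Each $\pi_j$ is within $1$ of a level, and
\[
\pi_{j+1}\ge\pi_j+16 .
\]
We check each move by~\ref{F3}, using~\ref{U1} freely. Every chosen neighbor below has value at least $0.675H$, and the only edges between rich agents are $ua$ and $ub$. So, by~\ref{U3}, a neighbor that points to the mover along any other edge ends up less valuable than the chosen neighbor. Such neighbors are omitted from the comparisons.

\emph{Closing module $t$:} Port $j$ points to a hub of level $L_{t+j-6}$. Thus,~\eqref{eq:tie} with $t-3$ in place of $t$ says that $x_a=x_b$.
\begin{enumerate}[wide=\parindent]
\item Agent $e$ moves to $u$, since $x_u\ge\pi_2-1>\pi_1$.
\item Agent $u$ chooses the split $q$ that corresponds to $L_t$. This is a best response, since $x_a=x_b\ge\pi_3-1>\pi_2$.
\item Agent $r$ keeps its port, since $b$ points to $r$.
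\item Agent $b$ moves to $m$. Indeed, $x_m\ge\pi_3+15$, while the tie gives $x_r\le x_a+1\le\pi_3+2$. After the move,
\[
x_u\le x_m+2-(1-q)(x_m-\pi_3)<x_m .
\]
\item Agent $a$ moves to $z$. Indeed, $x_z\ge\pi_4+15>\pi_3$ and $x_b\le\pi_4+2$. After the move,
\[
x_u\le x_z+2-q(x_z-\pi_4-1)<x_z .
\]
\item Agent $m$ moves to $z$, since $x_z>\pi_4$.
\item Agent $s$ keeps $e$. To see this, note that now $x_e=F(x_z)$, where $F:=T_eT_u((1-q)T_a+qT_bT_m)$. By the choice of $q$, $T_zT_sF(L_t)=L_t$. As $F(L_t)\ge L_t-4$, estimate~\ref{U3} gives $F(L_t)>L_t$. Since $F$ has slope less than $1$ and $x_z\le L_{t-1}+2<L_t$, it follows that $x_e>x_z$.
\item Agent $z$ moves to $s$, which closes the module at level $L_t$. Then $x_s\ge L_{t-1}+17>\pi_5$. The agents that have $z$ as a port lie in the closed modules $t-5,\dots,t-1$. Each of them either points to $z$ or reaches its own hub within four steps, in which case its value is at most $L_{t-1}+4$.
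\end{enumerate}

\emph{Opening module $p=t-5$:} Now $\pi_j=L_{p+j}$.
\begin{enumerate}[wide=\parindent]
\item Agent $e$ moves to port $1$. Afterwards, $x_u$ is the image of $\pi_1$ under an affine map of slope less than $1$. The fixed point of this map is the old value of $u$, which is at most $L_p+3<\pi_1$. So $x_u<\pi_1$, as required. The values of $e,s,z,a,m,b$ are now at most $\pi_1+5$.
\item Agent $u$ therefore moves to port $2$.
\item Agent $r$ keeps port $4$, since $x_b\le\pi_1+5$.
\item Agent $b$ moves to $r$. By~\ref{U2}, $x_r\ge\pi_4-25\ge\pi_2+7$, which exceeds $x_u$ and $x_m$.
\item Agent $a$ moves to port $3$, since $x_u,x_z\le\pi_2+1$.
\item Agent $m$ moves to port $4$, since $x_b\le\pi_4-21$ and $x_z\le\pi_1+5$.
\item Agent $s$ keeps $e$, since $z$ points to $s$.
\item Agent $z$ moves to port $5$. Indeed, $x_s,x_a,x_m\le\pi_4+1$. The agents that have $z$ as a port lie in open modules, so they point to $z$.
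\end{enumerate}
The module is now open.

By~\eqref{eq:drift}, $x_a\ne x_b$ in every closed module, although $u$ funds both $a$ and $b$. By~\ref{F3}, no phase ends at an equilibrium. Lemma~\ref{lem:relay} applies with $\tau=H/1500$ and $P=11$.
\end{proof}

We finally allow arbitrary update orders. Some agents can then be postponed, and the construction can be nested.

\begin{theorem}\thmtitle{Lower bound on the number of strict improvements}\label{thm:moves}
Let $n\ge14$ and $H\ge8$. There is a directed topology with $|\Ni|\le3$ and all budgets equal to $1-1/H$ that has a run with
\[
M\ge(\lfloor H/2\rfloor-2)^{\lfloor(n-2)/12\rfloor}.
\]
\end{theorem}
\begin{proof}
Let $N:=\lfloor H/2\rfloor-2$, $k:=\lfloor(n-2)/12\rfloor$ and $\kappa:=1-B^4$. Since $\kappa<4/H$,
\begin{equation}\label{eq:step}
2(1-\kappa)/N>\kappa .
\end{equation}

\emph{Topology:} There are layers $0,\dots,k$, each containing two \emph{signals}. Spare agents have only self-loops. Layer $0$ consists of its two signals, which have only self-loops, with initial weights $B$ and $0$.

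Every other layer consists of two modules with agents $u,a_1,a_2,d_0,d_1,d_2$. Its signals are the two agents $u$. We set $\mathcal N_u=\{a_1,a_2\}$ and $\mathcal N_{a_j}=\{d_0,d_j\}$. For $j=1,2$, agent $d_j$ gives $B^2$ to the agent $u$ of its own module and $B-B^2$ to signal $j$ of the previous layer. Agent $d_0$ gives $B^2$ to the agent $u$ of the other module and $(B-B^2)/2$ to each signal of the previous layer. The agents $d_j$ have no further neighbors. They, the spare agents and layer $0$ are not selected until the process below has ended.

\emph{One layer:} Suppose that the previous signals have values $S\pm\eta$ with $\eta>0$. Rename $a_j,d_j$ as $a_\pm,d_\pm$ accordingly. Let $C:=1+B+B^2+B^3(1-B)S$, and for each module put
\[
U:=\frac{\kappa x_u-C}{B^3(1-B)\eta}.
\]
With $U'$ referring to the other module, define the \emph{offers} of $d_\pm$ and $d_0$ as
\[
\pm\kappa+(1-\kappa)U\quad\text{and}\quad(1-\kappa)U' .
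\]
By~\ref{F1}, offers are a common increasing affine function of the values of these agents. Further, $U$ is the average of the offers taken by $a_+$ and $a_-$, weighted by the split of $u$.

A module is open if $a_+$ and $a_-$ point to $d_0$ and $u$ spends its budget. Then $U=(1-\kappa)U'$. It is closed at $\theta\in[-1,1]$ if $a_\pm\to d_\pm$ and $u$ gives the fraction $(1\pm\theta)/2$ to $a_\pm$. Then $U=\theta$.

Let one module be closed at $\theta$ and the other open, and suppose that $\theta':=\theta+2/N\le1$. A \emph{leap} consists of five best responses.
\begin{enumerate}[wide=\parindent]
\item In the open module, $u$ is indifferent and chooses the split for $\theta'$.
\item Its agent $a_+$ moves to $d_+$. This is strictly improving by~\ref{F5}, as $\kappa+(1-\kappa)^2\theta>(1-\kappa)\theta$.
\item Its agent $a_-$ moves to $d_-$. Here~\ref{F3} applies, as $-\kappa+(1-\kappa)\theta'>(1-\kappa)\theta$ by~\eqref{eq:step}.
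\item In the other module, $a_+$ moves to $d_0$. Here~\ref{F5} applies, by the same inequality.
\item Its agent $a_-$ moves to $d_0$. Here~\ref{F3} applies, as $(1-\kappa)\theta'>-\kappa+(1-\kappa)^2\theta'$.
\end{enumerate}
The two modules have now exchanged roles. A \emph{sweep} is a sequence of $N$ leaps from $\theta=-1$ to $\theta=1$.

\emph{Nesting:} Just after the third move of a leap, the newly closed module has the strictly larger signal. The order of the two signals at this moment therefore alternates from leap to leap. At each such moment, insert a sweep of the next layer, if there is one. This changes no value in earlier layers.

A sweep ends with the closed module putting all its weight on the side of the larger signal. At the next insertion, that signal is the smaller one, so the module is closed at $-1$ and a new sweep can start. We initialize each layer to be ready for its first sweep. One sweep of layer $1$ then contains $N^k$ leaps of layer $k$, each with a strict improvement. Afterwards, we continue in round-robin order.
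\end{proof}

For $H\ge n\ge14$, Theorems~\ref{thm:movesup} and~\ref{thm:moves} show that the worst case of $M$ is $H^{\Theta(n)}$. On the same topology,~\eqref{eq:single} gives $M<4^n$ for single-link updates.

\section{Numerical Examples}

We evaluate two of the constructions directly from the formulas. First, take $n=25$ and $H=10^6$ in Theorem~\ref{thm:dir}. Twenty agents have budget $0.999999$, five have budget $0.9999985$, and no agent has more than two neighbors. The run lasts at least $20{,}000$ rounds. If self-loops were permitted, every run would reach equilibrium within $25$ rounds, by Remark~\ref{rem:loops}.

Second, take $H=100$ in Theorem~\ref{thm:moves}. All budgets are $0.99$, $N=48$ and $\kappa\approx0.0394$. In the leap from $\theta=0$ to $\theta'=1/24$, agent $a_-$ closes the bad cycle because this yields the offer $(1-\kappa)/24-\kappa\approx0.0006$, against $0$ for its alternative. With $n=122$, the run has at least $48^{10}>6\cdot10^{16}$ strict improvements.

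\section{Conclusion}

We have measured how far the convergence theorem of~\cite{BWT} can be strengthened. Asymptotic convergence can be replaced by exact convergence in $O(nH\log 2n)$ rounds. This bound can be improved by at most a factor $O(\log n)$, and a bound free of the budgets fails even on one undirected topology. For a designer, this is a reason to require single-link updates, which restore~\eqref{eq:single} at no cost to the mover. Our lower bounds rely on precisely chosen splits and say nothing about random tie-breaking. That case, the remaining factor $\log n$, and the dependence on $n$ for undirected topologies are left open.

\end{document}
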